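# One Bit per Weight: A Stochastic Algorithm and its Capacity Analysis for Two-Layer Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with $P$ weights restricted to $\pm1$ can memorize at most about $P$ random labels. However, for wide networks with one hidden layer it has not been known whether this limit is attained, even up to a constant factor: the construction of Ji and Psaltis stores on the order of $P/\log P$ labels. In this paper, we close this gap for Gaussian inputs. We give a stochastic algorithm that adds one neuron at a time, treating a whole binary neuron as a random rounding of a prescribed vector of outputs and feeding the accumulated error back. For widths between polylogarithmic and polynomial in the input dimension $N$, it fits every labeling of $\Omega(P)$ points at the expected cost of a constant number of forward passes. Because its guarantee holds for targets that depend on the data, it can also repair approximate solutions. We use this to find the exact leading constant: for widths between $\log^6N$ and $N$, the capacity is $(1+o(1))P$.

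## 1. Introduction

Binary weights are the most extreme form of neural network quantization, and a basic measure of what they cost is the number of random examples that a network can still fit. This number is called its *capacity*. With real weights, one hidden layer of $\lceil m/N\rceil$ threshold neurons fits $m$ generic points in $\mathbb R^N$, so one weight per example suffices [7]. That construction solves linear systems and uses high precision. With binary weights, counting shows that one weight per example is necessary. We ask whether it is also sufficient, and how close an efficient algorithm can come.

### 1.1. Related work

Let $X\in\mathbb R^{m\times N}$ have rows $x_1,\dots,x_m$, and let $y\in\{\pm1\}^m$. A matrix $W\in\{\pm1\}^{N\times K}$ with columns $W_k$ defines the network
$$\Phi_W(x):=\sum_{k=1}^K\operatorname{sign}\langle W_k,x\rangle ,$$
also called the fully connected committee machine. Output weights $\pm1$ can be absorbed into $W$. We say that $W$ *memorizes* $(X,y)$ if $y_j\Phi_W(x_j)>0$ for all $j$.

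The case $K=1$ is the binary perceptron. Its capacity was predicted to be about $0.833N$ [19], and this was proved, subject to numerical conditions, in [13, 16]. Efficient algorithms store $\Omega(N)$ examples [18, 1]; see also [23].

Less is known when $K$ grows. Allowing integer thresholds in the hidden neurons, Ji and Psaltis [17] proved, for certain continuous input distributions, that
$$\frac{NK}{\log (NK)}\ \lesssim\ \text{capacity}\ \lesssim\ NK. \tag{1}$$
To our knowledge this gap has remained open. Replica calculations predict about $0.95$ examples per weight for wide committee machines whose neurons see disjoint inputs [4], and one example per weight when the output is a parity instead of a majority [5]. Harel et al. [15] reach one example per weight with binary circuits of much larger constant depth, up to an additive polynomial in $N$. The two-layer constructions in [9, 11] use real weights.

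Our starting point is stochastic path following quantization (SPFQ), due to Zhang and Saab [25] and building on [20, 2]. SPFQ rounds each weight at random, with a conditional mean that corrects the error accumulated so far. Since the randomness belongs to the algorithm, its guarantee survives when its input was produced by earlier stages in an intractable way. SPFQ does not address (1) directly: its relative error bound needs $m\lesssim N$, and it uses order $\log\log N$ bits per weight.

### 1.2. Contributions and organization

The main obstacle in (1) is that all $K$ neurons see the same data. Once a few neurons have been chosen, the remaining error depends on $X$, and the randomness of $X$ cannot simply be reused. In Section 2 we therefore apply the principle of SPFQ to whole neurons. We construct a stochastic quantizer whose alphabet is $\{\operatorname{sign}(Xw):w\in\{\pm1\}^N\}$, and we place it in a feedback loop.

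In Section 3, we prove that for Gaussian data with $N\log^5N\le m\le N^p$, this algorithm memorizes every labeling as soon as
$$NK\ \ge\ C_p\,m .$$
Its expected cost is $O(mNK)$ operations (Corollary 3.5). This removes the logarithm from (1), without using thresholds.

In Section 4, we combine the algorithm with a second moment argument and obtain (Theorem 4.4)
$$\text{capacity}=(1+o(1))\,NK\qquad\text{for }\ \log^6N\le K\le N. \tag{2}$$

The result (2) is an existence statement, and we do not claim that an efficient algorithm attains the constant $1$. We also do not determine the constant for bounded $K$ or for $K>N$. Since $C_p$ is very large, we report no experiments.

Several other ideas are borrowed. Our neurons use a gated Hebbian rule, as do those in [9, 11]. Our feedback comes from a barrier potential in the spirit of [3]. Strengthening a weak second moment bound by concentration goes back to [14]. Reserving some weights for a final repair appears in [18, 13, 6].

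## 2. Stochastic Memorization Algorithm

We first fix notation and isolate the properties of the data that the algorithm needs. We then describe the quantizer and the feedback loop.

### 2.1. Notation and Preliminaries

Fix an integer $p\ge2$. Throughout, $N$ is sufficiently large and
$$N\log^5N\le m\le N^p,\qquad \kappa:=m/N. \tag{3}$$
Constants $C,c$, including those in $O(\cdot)$, depend only on $p$ unless stated otherwise, and $o(\cdot)$ refers to $N\to\infty$. We write $i=\sqrt{-1}$. Scalar functions and inequalities apply to vectors entrywise. For $v\in\mathbb R^m$, define the norm
$$\|v\|_*:=\max\Big\{\|v\|_\infty,\ \sqrt\kappa\,\Big(\frac1m\sum_jv_j^4\Big)^{1/4}\Big\}.$$

**2.1.1. Stochastic rounding.** For $t\in[-1,1]$, let $\mathcal Q(t)$ be a random sign with mean $t$. Each call to $\mathcal Q$ uses fresh randomness.

**2.1.2. Regular data.** Put $n:=\lfloor N/2\rfloor$ and split $x_j/\sqrt n=(a_j,b_j)$ with $a_j\in\mathbb R^{N-n}$ and $b_j\in\mathbb R^n$. For $S\subseteq[m]$, let $A_S$ and $B_S$ have rows $(a_j)_{j\in S}$ and $(b_j)_{j\in S}$. Set
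$$D:=2\lceil N^{0.6}\rceil,\qquad \chi_j(\omega):=\exp\Big(-\tfrac38\sum_l\sin^2(\omega b_{jl})\Big).$$

**Definition 2.1.** We call $X$ *regular* if no row is orthogonal to a vector in $\{\pm1\}^N$ and the following hold, where $C_0$ is a suitable absolute constant.

- **(R1)** All entries of $a_j$ and $b_j$ are at most $\log N/\sqrt N$ in absolute value, and $\big|\|b_j\|_2^2-1\big|\le N^{-0.19}$.
- **(R2)** If $|S|\le D+1$, then $\|A_SA_S^\top-I\|_2\le N^{-0.19}$, and $\|A_S^\top\zeta\|_4\le N^{-0.19}\|\zeta\|_2$ for all real $\zeta$.
- **(R3)** For every nonempty $S$, $\|B_S\|_2^2\le C_0\big(1+\frac{|S|}N\log\frac{em}{|S|}\big)$.
- **(R4)** For every $j$, $\int_{\log N}^\infty\chi_j(\omega)e^{-\omega^2/(2m^4)}\,d\omega\le m^{-2}$.

A standard Gaussian matrix is regular with probability $1-o(1)$, see Lemma A.1. Regularity is unchanged when rows are multiplied by signs. Replacing $x_j$ by $y_jx_j$, we may therefore assume that all labels equal $1$.

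### 2.2. A neuron-valued quantizer

Let $r:=300p$. For a function $F$ of one variable, put
$$\Lambda F:=\mathbb E[s_1\cdots s_r\,F(s_1+\dots+s_r)],$$
where $s_1,\dots,s_r$ are independent fair signs. This is a finite difference of order $r$. It sends $\rho^d$ to $0$ when $d<r$, and to a number of modulus at most $r^d$ in general. For $w'\in\{\pm1\}^{N-n}$, define
$$\pi_j(\rho,w'):=\prod_l(1+i\rho\,w'_la_{jl}),\qquad f_j(w'):=e^{-r^2}\Lambda\pi_j(\cdot,w').$$
Since $r$ is even, $f_j$ is real. Since $|\pi_j(\rho,w')|\le e^{\rho^2\|a_j\|_2^2/2}$ for real $\rho$, (R2) gives $|f_j|\le1$. Finally, let
$$\gamma:=\frac{e^{-r^2}}{2\pi}\int_0^\infty e^{-\omega^2}\sinh^r\omega\,d\omega>0 .$$

Given $z\in[0,\infty)^m$, set $v:=(z+m^{-1}\mathbf 1)/\gamma$ and generate $\mathcal Q_X(z):=(w',w'')\in\{\pm1\}^N$ by
$$\begin{cases}w'\ \text{uniform on }\{\pm1\}^{N-n},\\ \varepsilon_j=\mathcal Q(f_j(w')),\quad 1\le j\le m,\\ w''=\mathcal Q\big(\tfrac12\sin\theta\big),\quad\text{where }\theta:=\sum_j v_j\varepsilon_jb_j.\end{cases} \tag{4}$$

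We call the signs $\varepsilon_j$ *gates*. From the viewpoint of sample $j$, the other gates look like fair coins, so the other samples do not bias its output. Its own gate is correlated with how close $\langle w',a_j\rangle$ is to zero, so its own term does.

### 2.3. Path following

Given a slope $z\in[0,\infty)^m$ and a number of neurons $T$, we want the outputs of the first $t$ neurons to keep up with the path $tz$. With $c_0$ the constant of Theorem 3.3 below, put
$$\alpha:=\max\Big\{4,\ 2\log\frac{36\kappa}{c_0^2T}\Big\},\qquad \Delta:=6\alpha\sqrt T. \tag{5}$$
For $u\in(-\infty,\Delta)^m$, define the feedback $\beta$ and the potential $\Psi$ by
$$s(u):=\frac{\Delta}{\Delta-u},\qquad \beta(u):=\frac{s(u)^2}{3\sqrt T}\,\mathbf 1\{s(u)\ge2\},\qquad \Psi(u):=\frac1m\sum_je^{\alpha(s(u_j)-1)}.$$

> **Algorithm 1: Stochastic path following with binary neurons**
>
> **Input:** regular $X$, slope $z$, number of neurons $T$.
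>
> Set $u_0=0\in\mathbb R^m$. For $t=1,\dots,T$, compute
> $$q_t=\mathcal Q_X\big(z+\beta(u_{t-1})\big),\qquad u_t=u_{t-1}+z-\operatorname{sign}(Xq_t),$$
> and abort if $\Psi(u_t)>6$.
>
> **Output:** $Q=[q_1,\dots,q_T]$.

Each step costs $O(mN)$ operations. The final error is $(u_T)_j=Tz_j-\Phi_Q(x_j)$.

The feedback in SPFQ is linear and yields Gaussian tails, which would cost a factor $\sqrt{\log m}$ in the largest entry of $u_T$. The feedback $\beta$ grows near the barrier $\Delta$ and avoids this factor.

## 3. Error Bounds for the Algorithm

In this section $X$ is a fixed regular matrix, and all randomness comes from the algorithm. We first show that the gates are nearly $D$-wise independent.

**Lemma 3.1 (Gate correlations).** *Let $j\in[m]$ and $0\le\omega\le\log N$. Let $H$ be either $1$ or one of*
$$H_\pm:=e^{i\omega\langle w',a_j\rangle}\mathbf 1\{\varepsilon_j=\pm1\}.$$
*If $S\subseteq[m]\setminus\{j\}$ and $1\le|S|\le D$, then $\big|\mathbb E\big[H\prod_{k\in S}\varepsilon_k\big]\big|\le m^{-2|S|}$.*

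*Proof.* Let $\ell:=|S|$, $S':=S\cup\{j\}$ and $R:=N^{0.01}$. If $H=1$, take $\omega=0$. Fix a real $\rho_j\in[-r,r]$, and consider
$$\Gamma:=\mathbb E\Big[e^{i\omega\langle w',a_j\rangle}\prod_{k\in S'}\pi_k(\rho_k,w')\Big]$$
as a polynomial in the complex variables $(\rho_k)_{k\in S}$. We bound it on the polydisc $|\rho_k|\le R$.

For complex $|x|<1$ we have $1\pm ix=\sqrt{1+x^2}\,e^{\pm i\arctan x}$. Hence
$$\Gamma=\prod_l\cos\phi_l\cdot\prod_{k\in S',\,l}\sqrt{1+\rho_k^2a_{kl}^2},\qquad \phi_l:=\omega a_{jl}+\sum_{k\in S'}\arctan(\rho_ka_{kl}).$$
By (R1) and (R2), the second product is $\exp\big(\frac12\sum_{k\in S'}\rho_k^2+o(\ell)\big)$.

Put $\zeta_k:=\rho_k$ for $k\in S$ and $\zeta_j:=\rho_j+\omega$, so that $\|\zeta\|_2^2\le2\ell R^2$. By (R1),
$$\|\phi-A_{S'}^\top\zeta\|_2\le C\sqrt N\,\ell\,\big(R\log N/\sqrt N\big)^3\le N^{-1/3}.$$
Applying (R2) to the real and imaginary parts of $\zeta$, we get
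$$\sum_l\phi_l^2=\sum_{k\in S'}\zeta_k^2+o(\ell),\qquad \|\phi\|_4^4\le CN^{-0.76}\ell^2R^4+o(1)=o(\ell).$$

Every complex $x$ satisfies $|\cos x|\le\exp(-\frac12\operatorname{Re}x^2+2|x|^4)$. This follows from the series of $\log\cos$ when $|x|\le1$, and from $|\cos x|\le e^{|x|}$ otherwise. The quadratic terms with $k\in S$ therefore cancel, and
$$\log|\Gamma|\le\tfrac12\rho_j^2-\tfrac12\zeta_j^2+o(\ell)\le\tfrac12r^2+\ell .$$

By Cauchy's estimate, each monomial of total degree $d$ in $\Gamma$ has a coefficient of modulus at most $e^{r^2/2+\ell}R^{-d}$. Applying $e^{-r^2}\Lambda$ in each of the $\ell$ variables gives
$$\Big|\mathbb E\Big[e^{i\omega\langle w',a_j\rangle}\pi_j(\rho_j,w')\prod_{k\in S}f_k(w')\Big]\Big|\le e^{-r^2\ell+r^2/2+\ell}\big(2(r/R)^r\big)^\ell\le m^{-2\ell},$$
where we used $R^r=N^{3p}$.

Given $w'$, the gates are independent with means $f_k(w')$. Moreover, $\mathbb E[H\mid w']$ is a linear combination of the functions $e^{i\omega\langle w',a_j\rangle}\pi_j(\rho_j,w')$ whose coefficients have absolute sum at most $1$. The claim follows. ∎

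Next, we replace the gates by fair coins, using sandwiching polynomials as in [8, 12]. Fix $j$ and let $Y:=\langle w',a_j\rangle+\langle w'',b_j\rangle$. Its characteristic function is
$$\varphi(\omega)=\mathbb E\big[e^{i\omega\langle w',a_j\rangle}F_\omega(\varepsilon)\big],\qquad F_\omega(\varepsilon):=\prod_l\Big(\cos\omega b_{jl}+\tfrac i2\sin\theta_l\,\sin\omega b_{jl}\Big).$$
Note that $|F_\omega|\le\chi_j(\omega)\le1$. Let $\widetilde{\mathbb E}$ denote expectation when the $\varepsilon_k$ with $k\neq j$ are independent fair signs. Let $F_\omega^\pm$ be $F_\omega$ with $\varepsilon_j=\pm1$. Define
$$\Sigma:=\sum_kv_k^2b_kb_k^\top,\qquad g(\omega):=\mathbb E\big[f_j(w')e^{i\omega\langle w',a_j\rangle}\big],\qquad J(\omega):=\operatorname{Im}\widetilde{\mathbb E}F^+_\omega .$$
The function $g$ is real, because
$$\mathbb E\big[\pi_j(\rho,w')e^{i\omega\langle w',a_j\rangle}\big]=\prod_l\big(\cos\omega a_{jl}-\rho\,a_{jl}\sin\omega a_{jl}\big). \tag{6}$$

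**Lemma 3.2 (Replacement error).** *If $\|\Sigma\|_2\le1$ and $0\le\omega\le\log N$, then*
$$\operatorname{Im}\varphi(\omega)=g(\omega)J(\omega)+O(m^{-3/2}).$$

*Proof.* Write $\|P\|:=(\widetilde{\mathbb E}|P|^2)^{1/2}$. Let $P$ be a polynomial of degree at most $D$ in $(\varepsilon_k)_{k\ne j}$. Lemma 3.1, the Cauchy–Schwarz inequality and Parseval's identity give
$$\big|\mathbb E[HP]-\mathbb E[H]\,\widetilde{\mathbb E}P\big|\le\big((1+m^{-4})^m-1\big)^{1/2}\|P\|\le2m^{-3/2}\|P\|. \tag{7}$$

Expanding each $\sin\theta_l$ into exponentials, we have
$$F^\pm_\omega=\sum_{h\in\{0,\pm1\}^n}c_h^\pm e^{iL_h},\qquad L_h:=\sum_{k\ne j}v_k\langle b_k,h\rangle\varepsilon_k,\qquad |c_h^\pm|\le\prod_{l:\,h_l\ne0}\frac{\omega|b_{jl}|}4 .$$
Let $P^\pm$ be obtained by truncating each exponential series below degree $D$. Since $D$ is even,
$$|F_\omega^\pm-P^\pm|\le U^\pm:=\sum_h|c_h^\pm|\,L_h^D/D!\,.$$

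Under $\widetilde{\mathbb E}$, $L_h$ is a Rademacher sum with variance at most $h^\top\Sigma h\le\|h\|_2^2$. Since $|x|^D/D!\le2^{-D}e^{2|x|}$, we get $\|L_h^D/D!\|\le2^{1-D}e^{4\|h\|_2^2}$. Consequently,
$$\|U^\pm\|\le2^{1-D}\prod_l\big(1+e^4\omega|b_{jl}|\big)\le2^{1-D}e^{C\sqrt N\log N}\le m^{-2}.$$

In particular, $\|P^\pm\|\le2$. Apply (7) to $(H_\pm,P^\pm)$ and to $(1,U^\pm)$. This yields
$$\varphi(\omega)=\mathbb E[H_+]\,\widetilde{\mathbb E}F^+_\omega+\mathbb E[H_-]\,\widetilde{\mathbb E}F^-_\omega+O(m^{-3/2}).$$
Because $F_\omega(-\varepsilon)=\overline{F_\omega(\varepsilon)}$, the numbers $\widetilde{\mathbb E}F_\omega^\pm$ are complex conjugates. Also, $\mathbb E[H_++H_-]$ is real and $\mathbb E[H_+-H_-]=g(\omega)$. Taking imaginary parts finishes the proof. ∎

We can now prove the one-sided form of unbiasedness that the algorithm needs.

**Theorem 3.3.** *There is $c_0\in(0,1]$, depending only on $p$, such that every $z\in[0,\infty)^m$ with $\|z\|_*\le c_0$ satisfies*
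$$\mathbb E\operatorname{sign}\big(X\mathcal Q_X(z)\big)\ge z .$$

*Proof.* Let $\eta\in(0,1)$ be a small constant, fixed at the end, and put $c_0:=\min\{1,\gamma\eta/2\}$. Then $\|v\|_*\le\eta$. It suffices to show, for each $j$, that $\mathbb E\operatorname{sign}Y\ge\gamma v_j-1/m$.

*Step 1: the matrix $\Sigma$.* Let $S(t):=\{k:v_k^2>t\}$. Then $\Sigma=\int_0^{\eta^2}B_{S(t)}^\top B_{S(t)}\,dt$, and Markov's inequality gives $|S(t)|/m\le\min\{1,(\eta^2/\kappa t)^2\}$. Since $x\log(e/x)$ increases on $(0,1]$, (R3) implies
$$\|\Sigma\|_2\le C_0\eta^2\Big(2+\int_1^\infty x^{-2}\log(ex^2)\,dx\Big)=5C_0\eta^2. \tag{8}$$
We take $\eta$ small enough for Lemma 3.2 to apply.

*Step 2: Fourier inversion.* With $\Omega:=m^2$,
$$\frac2\pi\int_0^\infty\frac{\sin\omega x}{\omega}\,e^{-\omega^2/(2\Omega^2)}d\omega=\operatorname{erf}\big(\Omega x/\sqrt2\big),$$
which differs from $\operatorname{sign}x$ by at most $e^{-\Omega^2x^2/2}$. By (R4),
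$$\mathbb Ee^{-\Omega^2Y^2/2}=\frac1{\sqrt{2\pi}\,\Omega}\int_{\mathbb R}\varphi(\omega)e^{-\omega^2/(2\Omega^2)}d\omega=O(m^{-2}\log N).$$

In the inversion integral, the range $\omega>\log N$ contributes at most $m^{-2}$ in expectation, by (R4). The range $\omega<m^{-3}$ contributes at most $m^{-2}$, because $|Y|\le m$. In between, removing the Gaussian factor costs $O(m^{-4}\log^2N)$. Lemma 3.2 now gives
$$\mathbb E\operatorname{sign}Y=\frac2\pi\int_{m^{-3}}^{\log N}\frac{g(\omega)J(\omega)}\omega\,d\omega+o(1/m). \tag{9}$$
The estimates below are uniform over $0<\omega\le\log N$.

*Step 3: the factor $g$.* For $|\rho|\le r$, (R1) and (R2) show that (6) equals $e^{-\omega^2/2-\rho\omega}+O(N^{-0.1})$. Applying $e^{-r^2}\Lambda$,
$$g(\omega)=e^{-r^2}e^{-\omega^2/2}\sinh^r\omega+O(N^{-0.1}). \tag{10}$$

*Step 4: the factor $J$.* Let $F(\tau)$ be $F_\omega^+$ with $v_j$ replaced by $\tau\in[0,v_j]$. Thus $\theta=\tau b_j+\theta'$, where $\theta':=\sum_{k\ne j}v_k\varepsilon_kb_k$. By symmetry, $\operatorname{Im}\widetilde{\mathbb E}F(0)=0$. Put
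$$M(\tau):=\tfrac12\sum_lb_{jl}\sin\theta_l,\qquad V(\tau):=\sum_lb_{jl}^2\theta_l^2 .$$
Expanding each factor of $F$ and using (R1),
$$|F-e^{-\omega^2/2}|\le\omega|M|+\omega^2V+O(N^{-0.1}),\qquad F'=\frac{i\omega}2F\cdot\Big(\sum_lb_{jl}^2\cos\theta_l+O(N^{-0.1})\Big).$$
It follows that
$$\Big|\frac{2F'}{i\omega}-e^{-\omega^2/2}\Big|\le\omega|M|+(1+\omega^2)V+O(N^{-0.1}). \tag{11}$$

Since $\widetilde{\mathbb E}\theta_l^2\le\Sigma_{ll}$, (8) gives $\widetilde{\mathbb E}V=O(\eta^2)$. Next, $|M(\tau)-M(0)|\le\eta$, and $M(0)$ has mean zero. Flipping $\varepsilon_k$ changes $M(0)$ by at most
$$v_k|\langle b_k,\tilde b\rangle|+2v_k^2\log N/\sqrt N,\qquad\text{where }\tilde b_l:=b_{jl}\cos\theta'_l.$$
As $\sum_kv_k^4\le\eta^4N/\kappa$, the Efron–Stein inequality yields
$$\widetilde{\mathbb E}M(0)^2\le C\big(\|\Sigma\|_2+\eta^4\log^2N/\kappa\big)=O(\eta^2).$$
Averaging (11) and integrating over $\tau$, we obtain
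$$J(\omega)=\frac{\omega v_j}2\Big(e^{-\omega^2/2}+O\big(\eta(1+\omega^2)+N^{-0.1}\big)\Big). \tag{12}$$

Substituting (10) and (12) into (9) gives
$$\mathbb E\operatorname{sign}Y=v_j\big(2\gamma+O(\eta)+o(1)\big)+o(1/m).$$
For small $\eta$, this is at least $\gamma v_j-1/m$. ∎

With the quantizer in hand, we bound the error of the feedback loop.

**Theorem 3.4.** *Let $z\in[0,\infty)^m$ with $\|z\|_*\le c_0/2$, and let $T\ge c_0^{-2}\log^4m$. With probability at least $1/2$, Algorithm 1 does not abort. In that case*
$$\Phi_Q(x_j)>Tz_j-\Delta\qquad\text{for all }j .$$

*Proof.* Suppose that $u:=u_{t-1}$ satisfies $u<\Delta$ and $\Psi(u)\le6$, as $u_0$ does. Then
$$s(u)\le1+\tfrac14\log(6m)\le\log m\le\Delta/4.$$
Each entry moves by at most $2$ in one step, so $u_t<\Delta$ as well.

We first check that Theorem 3.3 applies. We have $\|\beta(u)\|_\infty\le\log^2m/(3\sqrt T)\le c_0/2$. For $s\ge2$ and $\alpha\ge4$, we have $s^8\le2^8e^{-\alpha}e^{\alpha(s-1)}$. Hence, by (5),
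$$\sqrt\kappa\Big(\frac1m\sum_j\beta(u_j)^4\Big)^{1/4}\le\frac{\sqrt\kappa}{3\sqrt T}\big(6\cdot2^8e^{-\alpha}\big)^{1/4}\le3e^{-\alpha/4}\sqrt{\kappa/T}\le\frac{c_0}2 .$$
So $\|z+\beta(u)\|_*\le c_0$. Given the past, the increment $\delta:=(u_t)_j-u_j$ therefore has mean at most $-\beta(u_j)$. It takes two values at distance $2$, and $|\delta|\le2$.

Write $s:=s(u_j)$, $\lambda:=s^2/(6\sqrt T)$ and $\bar\lambda:=\max\{s,2\}^2/(6\sqrt T)$. Then
$$\alpha\big(s(u_j+\delta)-s\big)=\frac{\lambda\delta}{1-s\delta/\Delta}\le\lambda\delta+\frac{8\lambda s}\Delta\le\lambda\delta+\bar\lambda^2 .$$
By Hoeffding's lemma, the $j$-th term of $\Psi$ is multiplied in conditional expectation by at most $\exp(-\lambda\beta(u_j)+2\bar\lambda^2)$. If $s\ge2$, then $\beta(u_j)=2\lambda=2\bar\lambda$ and this factor equals $1$. If $s<2$, it is at most $e^{1/T}$.

Thus $e^{-t/T}\Psi(u_t)$, stopped when the algorithm aborts, is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability of aborting is at most $e/6<1/2$. Otherwise $u_T<\Delta$, which is the claim. ∎

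**Corollary 3.5.** *Assume (3), and let $X$ have i.i.d. $\mathcal N(0,1)$ entries. With probability $1-o(1)$, the following holds for every $y\in\{\pm1\}^m$ and every $K\ge(96/c_0)^2\,m/N$. Repeating Algorithm 1 until it does not abort produces, in $O(mNK)$ expected operations, a matrix $W\in\{\pm1\}^{N\times K}$ with*
$$y_j\Phi_W(x_j)\ge\frac{c_0}4K\sqrt{N/m}\qquad\text{for all }j .$$

*Proof.* By Lemma A.1, we may assume that $X$ is regular. Apply Theorem 3.4 to the rows $y_jx_j$, with $T=K$ and $z=\frac{c_0}{2\sqrt\kappa}\mathbf 1$. Here $\alpha=4$, so $\Delta=24\sqrt K\le c_0K/(4\sqrt\kappa)$. ∎

**Remarks on the error bounds.** The width in Corollary 3.5 is optimal up to a constant, since $2^m$ labelings require $NK\ge m$. So is the margin. For uniformly random labels, Hoeffding's inequality and a union bound show that, with high probability, all $2^N$ neurons satisfy $\sum_jy_j\operatorname{sign}\langle w,x_j\rangle\le\sqrt{2Nm}$. The margin is then at most $K\sqrt{2N/m}$.

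The feedback is what removes the logarithm. Independent calls to $\mathcal Q_X$, followed by a union bound, would only give $K=O(\kappa\log m)$, which is the order in (1).

## 4. Capacity Bounds with the Exact Constant

To prove (2), we use a two-phase pipeline.

- **Phase I** uses most of the neurons, and gives almost every sample a small positive margin.
- **Phase II** runs Algorithm 1 on the remaining neurons to make up the shortfall.

The shortfall depends on $X$ in a way that we cannot describe. This does no harm, because Theorem 3.4 holds for every admissible slope.

Let $L\le N$ be even, with $L\to\infty$. For $W\in\{\pm1\}^{N\times L}$, write $G:=W^\top W/N$. Let $\mathcal W$ be the set of those $W$ for which
$$\sum_kW_k=0,\qquad\|G\|_2\le C_1,\qquad|G_{kl}|\le2L^{-1/3}\ \ (k\ne l). \tag{13}$$
By Lemma B.1, $|\mathcal W|\ge2^{NL}e^{-o(NL)}$ for a suitable absolute constant $C_1$.

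The first condition in (13) reflects the negative correlation between hidden units observed in [4]. It removes the linear part of the network. Indeed, let $\sigma^2:=1-2/\pi$ and $h(t):=(\operatorname{sign}t-\sqrt{2/\pi}\,t)/\sigma$. Then
$$\overline\Phi_W(x):=\frac{\Phi_W(x)}{\sigma\sqrt L}=\frac1{\sqrt L}\sum_kh\Big(\frac{\langle W_k,x\rangle}{\sqrt N}\Big).$$
For $x\sim\mathcal N(0,I)$ and $W,W'\in\mathcal W$, it follows that
$$\rho(W,W'):=\mathbb E\big[\overline\Phi_W\overline\Phi_{W'}\big]=\frac1L\sum_{k,l}\xi\Big(\frac{\langle W_k,W_l'\rangle}N\Big),\qquad\xi(q):=\frac{\arcsin q-q}{\pi/2-1}.$$
The Taylor coefficients of $\xi$ are nonnegative, start at degree $3$, and sum to $1$. In particular, $|\xi(q)|\le|q|^3$.

Fix $\nu>0$, and put $P_\nu:=\mathrm P(\mathcal N(0,1)\ge\nu)$ and $b_\nu:=1/(4P_\nu^2)\ge1$. Constants and error terms in this section may depend on $\nu$.

**Lemma 4.1 (Two networks on one sample).** *Uniformly over $W,W'\in\mathcal W$, we have $\mathrm P(\overline\Phi_W\ge\nu)=P_\nu+o(1)$ and*
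$$\mathrm P\big(\overline\Phi_W\ge\nu,\ \overline\Phi_{W'}\ge\nu\big)\le(1+o(1))\,P_\nu^2\,2^{\,b_\nu\,\rho(W,W')_+}.$$

*Proof.* By passing to subsequences, we may assume that $\rho(W,W')\to\rho$. By Lemma B.2, the pair then converges in law to standard Gaussians with correlation $\rho$. This gives the first claim. The limit of the joint probability is
$$P_\nu^2+\frac1{2\pi}\int_0^\rho\frac{e^{-\nu^2/(1+t)}}{\sqrt{1-t^2}}\,dt\le P_\nu^2\Big(1+b_\nu\,\frac2\pi\arcsin\rho_+\Big).$$
Bernoulli's inequality and Lemma B.3 bound this by $P_\nu^22^{b_\nu\rho_+}$. ∎

The next lemma says that a new neuron pays a full bit per weight for each unit of correlation with a given network.

**Lemma 4.2 (Entropy bound).** *Let $W\in\mathcal W$, let $w$ be uniform on $\{\pm1\}^N$, and put $q_k:=\langle W_k,w\rangle/N$ and $Z_W(w):=\sum_k\xi(|q_k|)$. Then, uniformly in $W$,*
$$\mathbb E\,2^{NZ_W(w)}\le e^{o(N)}.$$

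*Proof.* By (13), $\sum_kq_k^2\le C_1$. Hence $S:=\{k:|q_k|>L^{-1/9}\}$ has at most $C_1L^{2/9}$ elements, and the indices outside $S$ contribute $o(1)$ to $Z_W$. Every principal submatrix $G_S$ of this size has norm $1+o(1)$. In particular, $\sum_{k\in S}q_k^2\le1+o(1)$.

Suppose first that all $|q_k|\le2^{-1/2}$. Then
$$2^{NZ_W}\le\exp\Big(\mu N\sum_{k\in S}q_k^2+o(N)\Big),\qquad \mu:=2^{-1/2}\log2<\tfrac12 .$$
Fix $S$, and let $\zeta$ be a standard Gaussian vector in $\mathbb R^S$. Then
$$\mathbb Ee^{\mu N\sum_{k\in S}q_k^2}=\mathbb Ee^{\sqrt{2\mu N}\sum_{k\in S}\zeta_kq_k}\le\mathbb Ee^{\mu\,\zeta^\top G_S\zeta}\le C^{|S|}.$$
There are $e^{o(N)}$ possible sets $S$, so this case contributes $e^{o(N)}$.

Suppose next that $|q_k|=\cos\vartheta$ for some $k$ and some $0\le\vartheta<\pi/4$. The function $t\mapsto\xi(\sqrt t)$ is increasing and superadditive. Therefore
$$Z_W\le\xi(\cos\vartheta)+\xi(\sin\vartheta)+o(1)=1-\frac{1-\tan(\vartheta/2)}{\pi/2-1}\sin\vartheta+o(1).$$
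Since $1-\tan(\pi/8)=2-\sqrt2>\pi/2-1$, we get $Z_W\le1-\sqrt{1-q_k^2}+o(1)$.

On the other hand, the binary entropy of $t$, in bits, is at most $2\sqrt{t(1-t)}$ [22]. So $\mathrm P(q_k=q)\le2^{-N(1-\sqrt{1-q^2})}$. Summing over the $L$ indices and the $N+1$ values of $q$ again gives $e^{o(N)}$. ∎

Combining the two lemmas completes Phase I.

**Proposition 4.3.** *Let $NL/4\le m\le NL/b_\nu$, and let $X$ be standard Gaussian. With probability $1-o(1)$, there is $W\in\mathcal W$ whose shortfalls $d_j:=(\nu-\overline\Phi_W(x_j))_+$ satisfy*
$$\sum_j\big(e^{d_j}-1\big)=o(m).$$

*Proof.* Put $\psi(t):=e^{(\nu-t)_+}-1$ and
$$M:=\min_{W\in\mathcal W}\sum_j\psi\big(\overline\Phi_W(x_j)\big).$$
We show that $M=0$ is not exponentially unlikely, and then that $M$ concentrates from below.

Let $\mathcal Z$ count the $W\in\mathcal W$ with no shortfall. Lemma 4.1 gives $\mathbb E\mathcal Z=|\mathcal W|P_\nu^me^{o(m)}$. Since $b_\nu m\le NL$, we have $b_\nu m\,\rho(W,W')_+\le N\sum_lZ_W(W'_l)$. Extending the sum over $W'$ to all sign matrices and applying Lemmas 4.1 and 4.2,
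$$\mathbb E\mathcal Z^2\le P_\nu^{2m}e^{o(m)}\sum_{W\in\mathcal W}2^{NL}\big(\mathbb E\,2^{NZ_W(w)}\big)^L\le P_\nu^{2m}|\mathcal W|^2e^{o(m)}.$$
By the Cauchy–Schwarz inequality,
$$\mathrm P(M=0)\ge e^{-o(m)}. \tag{14}$$

For the concentration we use the following inequality from [10]. If $(\zeta_k)$ is a centered Gaussian vector with unit variances and covariance at most $C_1I$, then
$$\mathbb E\prod_kF_k(\zeta_k)\le\prod_k\big(\mathbb EF_k(\zeta_k)^{C_1}\big)^{1/C_1}$$
for all nonnegative $F_k$. It gives $\mathbb Ee^{t\Phi_W(x)}\le e^{C_1Lt^2/2}$. Hence $\mathbb E\,\psi(\overline\Phi_W(x))^2\le C$ for every $W\in\mathcal W$.

Let $M^{(j)}$ be the minimum with sample $j$ omitted, attained at a matrix $W^{(j)}$ that does not depend on $x_j$. Then
$$0\le M-M^{(j)}\le\psi\big(\overline\Phi_{W^{(j)}}(x_j)\big).$$
So $Y_j:=\mathbb E[M-M^{(j)}\mid x_1,\dots,x_j]$ is nonnegative, and $\mathbb E[Y_j^2\mid x_1,\dots,x_{j-1}]\le C$. The martingale differences of $M$ are $Y_j-\mathbb E[Y_j\mid x_1,\dots,x_{j-1}]$.

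Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain $\mathbb Ee^{-\lambda(M-\mathbb EM)}\le e^{Cm\lambda^2/2}$ for all $\lambda\ge0$. Thus
$$\mathrm P(M=0)\le\exp\big(-(\mathbb EM)^2/(2Cm)\big).$$
Comparison with (14) shows that $\mathbb EM=o(m)$. Markov's inequality finishes the proof. ∎

**Theorem 4.4.** *Fix $\epsilon\in(0,1/2)$. Let $\log^6N\le K\le N$, and let $X\in\mathbb R^{m\times N}$ have i.i.d. $\mathcal N(0,1)$ entries.*

*(a) If $m\le(1-\epsilon)NK$ and $y$ is independent of $X$, then with probability $1-o(1)$ some $W\in\{\pm1\}^{N\times K}$ memorizes $(X,y)$.*

*(b) If $m\ge(1+\epsilon)NK$ and $y$ is uniform and independent of $X$, then with probability $1-o(1)$ no such $W$ does.*

*Proof.* (a) We may assume that $m=\lfloor(1-\epsilon)NK\rfloor$ and, by symmetry of the rows, that all labels equal $1$. Then (3) holds with $p=2$, and $\kappa\le K$.

Choose $\nu>0$ with $1/b_\nu\ge1-\epsilon/3$. Then choose $\tau\in(0,\epsilon/3)$ so small that
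$$12\sqrt\tau\,\max\Big\{4,\ 2\log\frac{36}{c_0^2\tau}\Big\}<\sigma\nu. \tag{15}$$
Split $K=L+T$ with $L$ even and $\tau K\le T<\tau K+2$. For large $N$, we have $L\ge K/2$, $T\le2\tau K$ and $NL/4\le m\le NL/b_\nu$.

With probability $1-o(1)$, $X$ is regular and Proposition 4.3 supplies $W\in\mathcal W$. Its shortfalls satisfy $\|d\|_\infty\le\log(1+m)$ and $\sum_jd_j^4=o(m)$. The slope $z:=\sigma\sqrt L\,d/T$ therefore obeys
$$\|z\|_*\le\frac1\tau\max\Big\{\frac{\log(1+m)}{\sqrt K},\ \Big(\frac1m\sum_jd_j^4\Big)^{1/4}\Big\}=o(1).$$
Also $T\ge c_0^{-2}\log^4m$. By Theorem 3.4, there is $Q\in\{\pm1\}^{N\times T}$ such that, for all $j$,
$$\Phi_{[W,Q]}(x_j)>\sigma\sqrt L\,\big(\overline\Phi_W(x_j)+d_j\big)-\Delta\ge\sigma\nu\sqrt{K/2}-\Delta .$$
The right side is positive by (5) and (15).

(b) There are $2^{NK}$ networks, and each memorizes $y$ with probability at most $2^{-m}$. ∎

Allowing hidden thresholds and output signs multiplies the number of realizable labelings by at most $(2m+2)^K$. Hence (b), and with it (2), also holds in the model of Ji and Psaltis.

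## Appendix A. Properties of Gaussian Data

**Lemma A.1.** *Under (3), a matrix with i.i.d. $\mathcal N(0,1)$ entries is regular with probability $1-o(1)$.*

*Proof.* Almost surely, no row is orthogonal to a sign vector. Property (R1) follows from Gaussian and chi-square tail bounds.

Let $E$ be a standard Gaussian $n'\times\ell$ matrix. Gaussian concentration, together with the inequalities of Gordon and Chevet [24], shows that with probability at least $1-3e^{-t^2/2}$, all unit vectors $\zeta$ satisfy
$$\big|\|E\zeta\|_2-\sqrt{n'}\big|\le\sqrt\ell+t,\qquad\|E\zeta\|_4\le C\big(n'^{1/4}+\sqrt\ell\big)+t .$$

For (R2), take $E=\sqrt nA_S^\top$ and $t^2=8D\log m$, and use a union bound over at most $m^{D+2}$ sets. Both quantities in (R2) are then $O(N^{-0.2}\sqrt{\log N})$.

For (R3), take $E=\sqrt nB_S^\top$ and $t^2=2n+2|S|\log(em/|S|)$. The total failure probability is at most $3me^{-n}$.

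Finally, $e^{-3x/8}\le1-x/4$ on $[0,1]$, and $\mathbb E\sin^2(\omega b_{jl})=\frac12(1-e^{-2\omega^2/n})$. Hence $\mathbb E\chi_j(\omega)\le e^{-c\min\{\omega^2,n\}}$. The integral in (R4) thus has mean at most $Cm^2e^{-c\log^2N}$. Markov's inequality and a union bound over $j$ give (R4). ∎

## Appendix B. Useful Lemmata

**Lemma B.1.** *For a large enough absolute constant $C_1$, we have $|\mathcal W|\ge\frac12\,2^{NL}(L+1)^{-N}$.*

*Proof.* Draw the $N$ rows of $W$ independently and uniformly from the sign vectors with sum zero. There are at least $2^L/(L+1)$ such vectors. It suffices to show that the last two conditions in (13) hold with probability at least $1/2$.

A row can be sampled by choosing a random perfect matching of $[L]$ and giving each pair opposite random signs. Thus, for unit vectors $\zeta$ and $\zeta'$, we have $\mathbb Ee^{t\zeta^\top W\zeta'}\le e^{t^2}$. A union bound over $\frac14$-nets of the two spheres gives $\|W\|_2\le C\sqrt{N+L}$ with probability $1-o(1)$.

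Each off-diagonal $G_{kl}$ is an average of $N$ independent signs with mean $-1/(L-1)$. By Hoeffding's inequality, all of them are within $N^{-1/3}\le L^{-1/3}$ of this mean with probability $1-o(1)$. ∎

We next use the theorems of Nualart–Peccati and Peccati–Tudor [21, Theorems 5.2.7 and 6.2.3], in the following form. Consider a sequence of vectors of fixed length whose entries are multiple Wiener–Itô integrals of fixed orders. Suppose that the covariance matrices converge, and that all nontrivial contractions of each symmetric kernel with itself tend to zero in norm. Then the vectors converge in law to a centered Gaussian vector with the limiting covariance.

**Lemma B.2.** *Along any sequence of $W,W'\in\mathcal W$ with $\rho(W,W')\to\rho$, the pair $(\overline\Phi_W,\overline\Phi_{W'})$ converges in law to standard Gaussians with correlation $\rho$.*

*Proof.* Expand $h=\sum_{d\ge3}h_d\mathrm H_d$ in orthonormal Hermite polynomials, so that $\sum_dh_d^2=1$. With $e_k:=W_k/\sqrt N$,
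$$\overline\Phi_W=\sum_{d\ge3}h_dI_d,\qquad I_d:=L^{-1/2}\sum_k\mathrm H_d(\langle e_k,x\rangle).$$
By (13), $\sum_{l\ne k}|G_{kl}|^3\le2C_1L^{-1/3}$. Hence $\mathbb EI_d^2=\frac1L\sum_{k,l}G_{kl}^d=1+o(1)$, uniformly in $d\ge3$.

Up to a constant, the kernel of $I_d$ is $L^{-1/2}\sum_ke_k^{\otimes d}$. For $1\le t<d$, its contraction of order $t$ has squared norm
$$L^{-2}\operatorname{tr}\big((G^{\circ t}G^{\circ(d-t)})^2\big)\le C_1^4/L .$$
Here $G^{\circ t}$ is the entrywise power, and $\|G^{\circ t}\|_2\le\|G\|_2$ by Schur's inequality.

The same statements hold for $W'$. Pass to a subsequence along which all cross-covariances converge. The cited theorems then show that the two expansions, truncated at any fixed degree $d_0$, are asymptotically jointly Gaussian. The remainders have variance at most $2\sum_{d>d_0}h_d^2$. Letting $d_0\to\infty$ identifies the limit along every such subsequence, which proves the lemma. ∎

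**Lemma B.3.** *For $0\le\rho\le1$, we have $1+\frac2\pi\arcsin\rho\le2^\rho$.*

*Proof.* Since $\xi(\rho)\le\rho^3$, it suffices to show that
$$1-\sigma^2(1-\rho^2)\le F(\rho):=\frac{2^\rho-1}\rho\qquad(0<\rho\le1).$$
If $\rho\le1/4$, the left side is less than $0.66<\log2\le F(\rho)$.

If $\rho\ge1/4$, we use that $F$ is convex. Its tangent at $1$ gives $F(\rho)\ge1-(2\log2-1)(1-\rho)$. The claim follows because $2\log2-1<0.39<\sigma^2(1+\rho)$. ∎
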